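# A Short Proof of Variance Dominance for Front-Door Estimands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raichev, Dechter, Tian and Ihler showed that deleting variables that are conditionally independent of the outcome from a front-door adjustment set never raises the asymptotic variance, and they determined the exact gain. Their proof works term by term through the efficient influence function of the front-door formula, which it takes from earlier work. We prove the full theorem without computing the influence function of either estimand. A one-line identity differentiates the *difference* of the two estimands, and the result follows by orthogonality.

## 1 INTRODUCTION

A causal diagram often allows the same interventional mean to be written in several ways in terms of the observational distribution [Pearl, 2009]. These expressions, or *estimands*, have the same value, but some can be estimated more precisely than others. It is useful to know when the diagram alone tells us which to prefer.

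For back-door adjustment, one such rule is to drop covariates that are independent of the outcome given the treatment and the remaining covariates. It holds in linear models [Henckel et al., 2022] and in nonparametric ones [Rotnitzky and Smucler, 2020, Smucler et al., 2022]. It has been extended to general representations of the covariates [Christgau et al., 2024] and to averages of a known linear operator applied to a regression function [Waagepetersen et al., 2026, Theorem 6]. The front-door formula is not given in this last form, since it integrates the regression against a product of two unknown distributions.

Raichev et al. [2026, Theorem 1] established the rule for front-door adjustment, and theirs is the only earlier proof we know. It starts from the efficient influence function derived by Fulcher et al. [2020] and evaluates the conditional mean and conditional variance of that expression. **Our aim is to show that neither the expression nor these calculations are needed.**

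**Results.** We prove the theorem of Raichev et al., including its exact variance formula, directly from the definition of the efficiency bound. The gap between the two estimands is much easier to differentiate than either estimand, and its influence function is a product of two residuals. We also verify that the smaller set satisfies the front-door criterion, a part of the statement that the original proof does not address. A finite-sample comparison of plug-in estimators follows as a by-product.

## 2 BACKGROUND

**Causal diagrams.** Let $\mathcal G$ be a causal diagram with treatment $X$ and outcome $Y$. Each bidirected edge stands for a latent common parent. We write $\mathcal M(\mathcal G)$ for the observational distributions compatible with $\mathcal G$. An independence statement about the diagram means d-separation, so it holds under every $P\in\mathcal M(\mathcal G)$. We write $f$ for the density of $P$ and $\mathbb E$ for its expectation. Sums over continuous variables are to be read as integrals.

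**Front-door adjustment.** A set $\boldsymbol Z$ of observed variables other than $X,Y$ is a *front-door adjustment set* [Pearl, 2009] if

- (a) every directed path from $X$ to $Y$ meets $\boldsymbol Z$;
- (b) no back-door path from $X$ to $\boldsymbol Z$ is open;
- (c) no back-door path from $\boldsymbol Z$ to $Y$ is open given $X$.

Its estimand for $\mathbb E[Y\mid do(X=x^*)]$, evaluated at a distribution $Q$ with density $q$, is

$$
\Psi_{\boldsymbol Z}(Q)=\sum_{x,z} q(x)\,q(z\mid x^*)\,\mathbb E_Q[Y\mid x,z]. \tag{1}
$$

As usual, this requires *positivity*: $q(x^*)>0$, and $q(z\mid x)>0$ whenever $q(x)\,q(z\mid x^*)>0$. We take $P$ to satisfy positivity. We also take the observational and interventional means to exist, so that $\mathbb E|Y|<\infty$ and (1) is finite at $P$ with $|Y|$ in place of $Y$.

**Variance of an estimand.** For a bounded function $g$ of the observed variables with $\mathbb E g=0$, and for small $|t|$, let $P_t$ have density $(1+tg)f$. The nonparametric *efficient influence function* (EIF) of $\Psi_{\boldsymbol Z}$ is the mean-zero, square-integrable function $\varphi_{\boldsymbol Z}$ satisfying

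$$
\frac{d}{dt}\Psi_{\boldsymbol Z}(P_t)\Big|_{t=0}=\mathbb E[\varphi_{\boldsymbol Z}\,g]\qquad\text{for all such } g. \tag{2}
$$

The efficiency bound is $\sigma^2_{x^*,fd}(\boldsymbol Z;P)=\mathbb E[\varphi_{\boldsymbol Z}^2]$ [van der Vaart, 1998, Section 25.3]. This is the variance that Raichev et al. compare. Their theorem subtracts two such bounds, so we take both to be finite; Appendix B covers infinite values. We say that $\boldsymbol Z$ *dominates* $\boldsymbol Z'$, written $\boldsymbol Z\preccurlyeq\boldsymbol Z'$, if its bound is no larger for every $x^*$ and every $P\in\mathcal M(\mathcal G)$.

At most one integrable mean-zero function satisfies (2). In particular, $\varphi_{\boldsymbol Z}$ is a function of $(X,\boldsymbol Z,Y)$. Indeed, replacing $g$ by $\mathbb E[g\mid X,\boldsymbol Z,Y]$ leaves $\Psi_{\boldsymbol Z}(P_t)$ unchanged, so $\mathbb E[\varphi_{\boldsymbol Z}\mid X,\boldsymbol Z,Y]$ satisfies (2) as well.

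## 3 DOMINANCE OF FRONT-DOOR ESTIMANDS

**Theorem 1.** *[Raichev et al., 2026] Suppose that $\boldsymbol A$ and $\boldsymbol B$ are disjoint, that $\boldsymbol A\cup\boldsymbol B$ is a front-door adjustment set for $(X,Y)$ in $\mathcal G$, and that $Y\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol A,X$. Then $\boldsymbol A$ is a front-door adjustment set, and every $x^*$ and $P\in\mathcal M(\mathcal G)$ satisfy*

$$
\sigma^2_{x^*,fd}(\boldsymbol A\cup\boldsymbol B;P)-\sigma^2_{x^*,fd}(\boldsymbol A;P)
=\mathbb E\Big[\operatorname{Var}(Y\mid X,\boldsymbol A)\,
\operatorname{Var}\Big(\frac{f(\boldsymbol A,\boldsymbol B\mid x^*)}{f(\boldsymbol A,\boldsymbol B\mid X)}\,\Big|\,X,\boldsymbol A\Big)\Big]\ \ge 0. \tag{3}
$$

*In particular, $\boldsymbol A\preccurlyeq\boldsymbol A\cup\boldsymbol B$.*

*Proof.* The graphical claim is checked in Appendix A. We prove (3) here.

*Step 1: write both estimands as weighted means.* For any $Q$ satisfying positivity, put $w^Q_{\boldsymbol Z}=q(\boldsymbol Z\mid x^*)/q(\boldsymbol Z\mid X)$. Then (1) reads $\Psi_{\boldsymbol Z}(Q)=\mathbb E_Q[w^Q_{\boldsymbol Z}\,Y]$. The difference of weights $r^Q=w^Q_{\boldsymbol A\cup\boldsymbol B}-w^Q_{\boldsymbol A}$ satisfies

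$$
\mathbb E_Q[r^Q\mid X,\boldsymbol A]=\sum_b\frac{q(\boldsymbol A,b\mid x^*)}{q(\boldsymbol A\mid X)}-w^Q_{\boldsymbol A}=0. \tag{4}
$$

We write $r_t$ and $\mathbb E_t$ when $Q=P_t$, and drop the superscript when $Q=P$.

*Step 2: differentiate their difference.* Let $\varepsilon=Y-\mathbb E[Y\mid X,\boldsymbol A]$ be the residual under $P$. By hypothesis, $\mathbb E[\varepsilon\mid X,\boldsymbol A,\boldsymbol B]=0$. Hence

$$
\Psi_{\boldsymbol A\cup\boldsymbol B}(P_t)-\Psi_{\boldsymbol A}(P_t)
=\mathbb E_t[r_tY]=\mathbb E_t[r_t\,\varepsilon]=t\,\mathbb E[r_t\,\varepsilon\,g]. \tag{5}
$$

The second equality is (4), since $Y-\varepsilon$ is a function of $(X,\boldsymbol A)$. The third uses $\mathbb E[r_t\varepsilon]=0$, since $r_t$ is a function of $(X,\boldsymbol A,\boldsymbol B)$. The derivative of (5) at $t=0$ is therefore $\mathbb E[r\varepsilon g]$.¹ As $r\varepsilon$ has mean zero, (2) gives

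$$
\varphi_{\boldsymbol A\cup\boldsymbol B}=\varphi_{\boldsymbol A}+r\varepsilon. \tag{6}
$$

*Step 3: square.* Given $(X,\boldsymbol A)$, the variable $r$ is a mean-zero function of $\boldsymbol B$, while $\varepsilon$ and $\varphi_{\boldsymbol A}$ are functions of $Y$. Conditional independence thus gives $\mathbb E[\varphi_{\boldsymbol A}\,\varepsilon\,r]=0$, and

$$
\mathbb E[\varphi_{\boldsymbol A\cup\boldsymbol B}^2]-\mathbb E[\varphi_{\boldsymbol A}^2]
=\mathbb E[\varepsilon^2r^2]
=\mathbb E\big[\mathbb E[\varepsilon^2\mid X,\boldsymbol A]\;\mathbb E[r^2\mid X,\boldsymbol A]\big].
$$

The first factor is $\operatorname{Var}(Y\mid X,\boldsymbol A)$. By (4), the second is $\operatorname{Var}(w_{\boldsymbol A\cup\boldsymbol B}\mid X,\boldsymbol A)$. This is (3). □

> ¹ Each marginal density of $P_t$ is that of $P$ times a factor within $|t|\sup|g|$ of $1$. Thus $w^{P_t}_{\boldsymbol Z}=(1+O(t))\,w_{\boldsymbol Z}$ uniformly. For both sets $\boldsymbol Z$ we have $\varepsilon=Y-\mathbb E[Y\mid X,\boldsymbol Z]$, so $\mathbb E[w_{\boldsymbol Z}|\varepsilon|]\le 2\,\mathbb E[w_{\boldsymbol Z}|Y|]<\infty$. Hence all expectations in (5) exist, and $\mathbb E[r_t\varepsilon g]\to\mathbb E[r\varepsilon g]$.

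For example, take the diagram $X\to B\to A\to Y$ with $X\leftrightarrow Y$. The set $\{A,B\}$ weights the outcome by $f(B\mid x^*)/f(B\mid X)$, and the set $\{A\}$ uses the mean of this weight given $(X,A)$. The leftover fluctuation $r$ contributes nothing to the value of the estimand. It only multiplies the noise $\varepsilon$.

**Relation to earlier proofs.** The weighted form in Step 1 is standard; see Fulcher et al. [2020]. Step 3 is the orthogonal decomposition that Raichev et al. [2026] obtain from the law of total variance, and its back-door counterpart is due to Rotnitzky and Smucler [2020]. The simplification is Step 2. Identity (5) replaces both the derivation of the front-door EIF and the calculation of its conditional moments. The underlying principle, that perturbing a function has no first-order effect when it multiplies a conditionally centered residual, is familiar in semiparametric theory [Newey, 1994]. The same principle gives the product of residuals in the influence function of an expected conditional covariance [Robins et al., 2008].

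## 4 COMPARING PLUG-IN ESTIMATORS

Step 1 holds for any distribution satisfying positivity, so it also applies to an empirical one. Let $X,\boldsymbol A,\boldsymbol B$ be discrete, and let $v=\operatorname{Var}(Y\mid X,\boldsymbol A)$ be finite. Let $\hat P$ be the empirical distribution of $m$ independent observations from $P$, and let $\mathcal D_0$ be their values of $(X,\boldsymbol A,\boldsymbol B)$.

**Corollary 1.** *Under the hypotheses of Theorem 1, whenever $\hat P$ satisfies positivity, the two plug-in estimators have the same mean given $\mathcal D_0$, and*

$$
\operatorname{Var}\big(\Psi_{\boldsymbol A\cup\boldsymbol B}(\hat P)\mid\mathcal D_0\big)
-\operatorname{Var}\big(\Psi_{\boldsymbol A}(\hat P)\mid\mathcal D_0\big)
=\tfrac1m\,\mathbb E_{\hat P}\big[v\,(r^{\hat P})^2\big]\ \ge 0 .
$$

*Proof.* Given $\mathcal D_0$, the weights are fixed and the outcomes are independent. Their means $\mu=\mathbb E[Y\mid X,\boldsymbol A]$ and variances $v$ depend only on $(X,\boldsymbol A)$. So $\Psi_{\boldsymbol Z}(\hat P)$ has conditional mean $\mathbb E_{\hat P}[\mu\,w^{\hat P}_{\boldsymbol Z}]$ and conditional variance $\frac1m\mathbb E_{\hat P}[v\,(w^{\hat P}_{\boldsymbol Z})^2]$. Substitute $w^{\hat P}_{\boldsymbol A\cup\boldsymbol B}=w^{\hat P}_{\boldsymbol A}+r^{\hat P}$. The terms linear in $r^{\hat P}$ vanish by (4). □

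## 5 CONCLUSION

Front-door dominance rests on two facts. The smaller set's weight is a conditional mean of the larger set's weight, and the deleted variables are conditionally independent of the outcome. These facts determine the difference of the two influence functions, which is all the theorem requires. Differentiating a difference may also help in comparing more deeply nested estimands, whose individual influence functions are harder to write down.

## A PROOF OF THE GRAPHICAL CLAIM

Conditions (b) and (c) pass from $\boldsymbol A\cup\boldsymbol B$ to any subset. For (a), suppose a directed path from $X$ to $Y$ avoids $\boldsymbol A$. It must then contain some $B\in\boldsymbol B$. Its segment from $B$ to $Y$ is directed and avoids $\boldsymbol A\cup\{X\}$, so it is open given that set. This contradicts $Y\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol A,X$. □

Some authors impose (c) only on *proper* paths, which meet $\boldsymbol Z$ only at their first vertex [Wienöbst et al., 2024]. The claim holds under that convention too. Suppose a proper back-door path from $\boldsymbol A$ to $Y$ is open given $X$. By (c) for $\boldsymbol A\cup\boldsymbol B$, it contains some $B\in\boldsymbol B$. Its segment from $B$ to $Y$ is open given $X$ and avoids $\boldsymbol A$, so it is open given $\boldsymbol A\cup\{X\}$. This is the same contradiction.

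## B INFINITE VARIANCES

Set the bound to $\infty$ when no square-integrable function satisfies (2). Then (3), with $\sigma^2_{x^*,fd}(\boldsymbol A;P)$ moved to the right, holds in $[0,\infty]$. Neither the derivative of (5) nor the evaluation of $\mathbb E[\varepsilon^2r^2]$ used the existence of an EIF, so it remains to check two cases.

If $\varphi_{\boldsymbol A}$ exists, then $\varphi_{\boldsymbol A}+r\varepsilon$ is the only integrable mean-zero solution of (2) for $\boldsymbol A\cup\boldsymbol B$. It is square-integrable exactly when $\mathbb E[\varepsilon^2r^2]<\infty$. So either Step 3 applies or both sides are infinite.

If $\varphi_{\boldsymbol A}$ does not exist, neither does $\varphi_{\boldsymbol A\cup\boldsymbol B}$, and both sides are again infinite. Otherwise $\varphi_{\boldsymbol A\cup\boldsymbol B}-r\varepsilon$ would satisfy (2) for $\boldsymbol A$. As in Section 2, so would its conditional mean given $(X,\boldsymbol A,Y)$, which equals $\mathbb E[\varphi_{\boldsymbol A\cup\boldsymbol B}\mid X,\boldsymbol A,Y]$ and is square-integrable. □
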